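# Basic Inequalities for One-Pass Optimization Algorithms with Applications to Regularized Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a basic inequality for a form of stochastic mirror descent that reads each observation once and stores three vectors. It has the same shape as the inequality defining the explicitly regularized estimator, and it holds for every convex regularizer and every smooth loss of a bounded linear prediction whose risk is convex. There are two main consequences. First, a single pass attains the local Rademacher complexity bounds of regularized empirical risk minimization, with no extra logarithmic factors and no condition on the geometry of the regularizer. Second, after a consistent pilot run, a single pass computes the regularized estimator itself, up to an error of smaller order than its risk bound. For linear, logistic and Poisson regression, we deduce one-pass rates for estimation, convex aggregation and sparse regression, and show that the high-dimensional lasso can be reproduced from a data stream.

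## 1 Introduction

This paper compares a regularized estimator with an algorithm that cannot revisit its data. Let $(x_t,y_t)$, $t\geq1$, be i.i.d. copies of $(x,y)$, let $f_t(\theta)=\ell(\langle x_t,\theta\rangle,y_t)$, and let $R(\theta)=\mathbb E f_t(\theta)$ be the risk. For a convex set $\mathcal C$ and a convex regularizer $g$, consider
$$
\hat\theta_n\in\operatorname*{argmin}_{\theta\in\mathcal C}\ \frac1n\sum_{t=1}^n f_t(\theta)+\lambda_n g(\theta). \tag{1}
$$
Comparing $\hat\theta_n$ with any $z\in\mathcal C$ gives the classical basic inequality
$$
R(\hat\theta_n)-R(z)+\lambda_n\big(g(\hat\theta_n)-g(z)\big)\leq\nu_n(\hat\theta_n), \tag{2}
$$
where $\nu_n(\theta)=R(\theta)-R(z)-\frac1n\sum_{t\le n}(f_t(\theta)-f_t(z))$. The risk, the penalty and the noise in (2) are all evaluated at the same point. The first two can therefore absorb the third, which is how fast rates are proved.

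Paik, Zhou, Telgarsky and Tibshirani (2025) showed that full-batch mirror descent with step size $\eta$, stopped at time $T$, obeys a related inequality with $\lambda=1/(\eta T)$. They derived rates of order $n^{-1/2}$ for generalized linear models (GLMs). They asked for inequalities that give fast rates, and for an extension to stochastic methods that tolerates some nonconvexity.

We address both questions. For a one-pass variant of mirror descent with constant step size $\eta$, and with $\lambda_n=1/(\eta n)$, we show that
$$
R(\theta_n)-R(z)+\lambda_n\big(g(\theta_n)-g(z)\big)\leq\frac1n\langle S_n,\theta_n-z\rangle+\text{remainder}. \tag{3}
$$
The vector $S_n$ depends on the whole trajectory, but it is dominated by an ordinary i.i.d. Rademacher sum. So (3) can be used in the same way as (2).

### 1.1 Summary of contributions

- *A stochastic basic inequality.* We prove a pathwise form of (3). The regularizer need not be smooth or strongly convex, and the individual losses need not be convex (Section 2).

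- *Localized risk bounds.* Let $\Gamma_n$ be the localized complexity in (8). Inequality (2) bounds the expected excess risk of $\hat\theta_n$ by $2\Gamma_n$. We bound that of $\theta_n$ by $4\Gamma_n+O(1/n)$, and we give a high-probability version (Section 3).

- *A training envelope.* After a consistent pilot run, $\theta_n$ minimizes the batch criterion (1) to within $o_P(\Gamma_n+1/n)$, at the same value of $\lambda_n$. Under curvature, its squared distance to $\hat\theta_n$ is of the same order (Section 4).

- *GLMs and model aggregation.* We obtain the rate $d/n$ on any constraint set, the convex aggregation rate in all regimes, and the sparse rate $s\log(dn)/n$. If $s^2\log(dn)=o(n)$, one pass over $n+o(n)$ observations reproduces the lasso fit on $n$ of them (Section 5).

The results of Section 2 are proved there, and all others in the appendix.

### 1.2 Related work

The algorithm is assembled from known parts, and our contribution is its analysis. Its gradient estimate is the recursive one of Cutkosky and Orabona (2019), with the weights used by Li et al. (2022). For $g=0$ it is essentially the one-sample Frank–Wolfe method of Zhang et al. (2020) and Xie et al. (2020), who prove rates of order $n^{-1/2}$.

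The aim of matching the batch estimator in one pass goes back to Polyak and Juditsky (1992). Frostig et al. (2015) and Li et al. (2022) give finite-sample results for smooth, strongly convex, unconstrained problems. Chen et al. (2026) study acceleration for generalized linear prediction. Duchi and Ruan (2021) and Davis et al. (2024) allow constraints, in fixed dimension and under nondegeneracy conditions at the solution.

The closest work for general regularizers is that of Flammarion and Bach (2017). They prove a $d/n$ bound for dual averaging with squared loss. They note that the bound gains nothing from the regularizer, and leave such gains open.

Localized bounds for mirror descent were obtained by Vaškevičius et al. (2020) and Wegel et al. (2025), for full-batch iterations and squared loss.

## 2 Basic inequalities

Throughout, $\mathcal C\subset\mathbb R^d$ is compact and convex, and $g$ is continuous and convex on $\mathcal C$. For integrability, we take $x$ bounded and $f_1(\theta)$ integrable. Minimizers are chosen measurably. We assume the following, with constants $D,L,G_0>0$.

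- **(A1)** Almost surely, $|\langle x,\theta-\theta'\rangle|\leq D$ for all $\theta,\theta'\in\mathcal C$.
- **(A2)** On the interval $\{\langle x,\theta\rangle:\theta\in\mathcal C\}$, the derivative $\ell'(\cdot,y)$ is $L$-Lipschitz, and $|\ell'(\cdot,y)|\leq G(x,y)$. The envelope $G$ is integrable, and is enlarged if necessary so that $G\geq G_0$.
- **(A3)** The risk $R$ is convex on $\mathcal C$.

We write $\|u\|_\Sigma^2=\mathbb E\langle x,u\rangle^2$, where $\Sigma=\mathbb E xx^{\mathsf T}$, and $\mathbb E_t$ for expectation given the first $t$ observations.

### 2.1 One-pass mirror descent

Fix a step size $\eta>0$ and a real number $k\geq5$. Set $\lambda_t=1/(\eta t)$ and $\gamma_t=1-(1-1/t)^k$, so that $\gamma_t\leq k/t$. Starting from $w_0=0$ and $\theta_{-1}=\theta_0\in\mathcal C$, iterate
$$
\begin{aligned}
w_t&=w_{t-1}+t\nabla f_t(\theta_{t-1})-(t-1)\nabla f_t(\theta_{t-2}),\\
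v_t&\in\operatorname*{argmin}_{v\in\mathcal C}\ \eta\langle w_t,v\rangle+g(v),\\
\theta_t&=(1-\gamma_t)\theta_{t-1}+\gamma_tv_t.
\end{aligned} \tag{4}
$$

The increment $w_t-w_{t-1}$ equals $\psi_tx_t$ for a scalar $\psi_t$. Thus $v_t$ is lazy mirror descent with potential $g$ and gradients $\psi_tx_t$, and $\theta_t$ is a weighted average of its iterates. For the KL divergence on the simplex, $v_t\propto v_{t-1}\odot\exp(-\eta\psi_tx_t)$. Some correction to the usual gradient is needed, because averaged stochastic gradient descent with a constant step size is inconsistent for general nonquadratic losses (Bach and Moulines, 2013).

For $t\geq2$ we have $|\langle x_t,\theta_{t-1}-\theta_{t-2}\rangle|\leq kD/(t-1)$. Hence, for all $t\geq 1$,
$$
\big|\psi_t-\ell'(\langle x_t,\theta_{t-1}\rangle,y_t)\big|\leq kLD. \tag{5}
$$
Fix an integrable function $M\geq G+kLD$ and put $M_t=M(x_t,y_t)$, so that $|\psi_t|\leq M_t$. Define
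$$
\xi_t=\mathbb E_{t-1}[\psi_tx_t]-\psi_tx_t,\qquad S_t=\xi_1+\dots+\xi_t.
$$
The conditional means telescope, which gives $w_t=t\nabla R(\theta_{t-1})-S_t$.

For a reference point $z\in\mathcal C$, define the excess risk and its penalized and tilted versions:
$$
\mathcal E(\theta)=R(\theta)-R(z),\qquad P_t(\theta)=\mathcal E(\theta)+\lambda_t\big(g(\theta)-g(z)\big),\qquad Z_t(\theta)=P_t(\theta)-\tfrac1t\langle S_t,\theta-z\rangle.
$$

**Theorem 1.** *For any $n\geq1$ and any points $z,u_1,\dots,u_n\in\mathcal C$, which may depend on the data, the iterates (4) satisfy*
$$
Z_n(\theta_n)\leq\sum_{t=1}^n\alpha_tZ_t(u_t)+\sum_{t=1}^{n-1}\beta_t\Big(\mathcal E(\theta_t)-\langle\xi_{t+1},\theta_t-z\rangle\Big)+\frac{kLD^2}{2n}, \tag{6}
$$
*where $a_t=t^k-(t-1)^k$, $\alpha_t=ta_t/n^{k+1}$ and $\beta_t=t^k/n^{k+1}$.*

*Proof.* There are three steps.

**Step 1:** *Descending on the current tilted criterion.* The smooth part of $Z_t$ has gradient exactly $w_t/t$ at $\theta_{t-1}$. By (A1), (A2) and convexity of $g$,
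$$
Z_t(\theta_t)\leq Z_t(\theta_{t-1})+\gamma_t\Big[\big\langle \tfrac{w_t}t,v_t-\theta_{t-1}\big\rangle+\lambda_t\big(g(v_t)-g(\theta_{t-1})\big)\Big]+\frac{\gamma_t^2LD^2}2.
$$
The point $v_t$ minimizes the bracket, so we may replace it by $u_t$. By (A3), the bracket is then at most $Z_t(u_t)-Z_t(\theta_{t-1})$. Therefore
$$
Z_t(\theta_t)\leq(1-\gamma_t)Z_t(\theta_{t-1})+\gamma_tZ_t(u_t)+\gamma_t^2LD^2/2.
$$

**Step 2:** *Relating adjacent criteria.* Since $t\lambda_t$ is constant, for $t\geq2$ we have
$$
tZ_t(\theta)=(t-1)Z_{t-1}(\theta)+\mathcal E(\theta)-\langle\xi_t,\theta-z\rangle.
$$

**Step 3:** *Summing over observations.* Multiply the conclusion of Step 1 by $t^{k+1}$. Using $t^k\gamma_t=a_t$, $t\gamma_t\leq k$ and Step 2,
$$
t^{k+1}Z_t(\theta_t)\leq(t-1)^{k+1}Z_{t-1}(\theta_{t-1})+(t-1)^k\big(\mathcal E(\theta_{t-1})-\langle\xi_t,\theta_{t-1}-z\rangle\big)+ta_tZ_t(u_t)+\frac{ka_tLD^2}2.
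$$
For $t=1$ the first two terms are absent, as $\gamma_1=1$. Sum over $t\leq n$ and use $\sum_ta_t=n^k$. ∎

Taking $u_t=z$ removes the first sum and gives (3). For fixed $z$, the remainder has three parts: a term of mean zero, a term of order $1/n$, and past excess risks with total weight $\sum_t\beta_t\leq1/(k+1)$.

### 2.2 Comparison with independent noise

A general martingale can be much larger, in a given norm, than a sum of independent vectors. In (4), however, the past affects $\psi_tx_t$ only through the scalar $\psi_t$. The next lemma exploits this. It applies standard symmetrization and contraction one observation at a time, an idea used by Rakhlin et al. (2011) for online learning with i.i.d. features. Let $\varepsilon_t$ be independent random signs.

**Lemma 1.** *Fix $z\in\mathcal C$ and a continuous function $J$ on $\mathcal C$. Let $K_t=K(x_t,y_t)$ for an integrable $K\geq0$. Let $\varphi_t:\mathcal C\to\mathbb R$ depend on the first $t$ observations, with $\varphi_t(z)=0$ and $|\varphi_t(\theta)-\varphi_t(\theta')|\leq K_t|\langle x_t,\theta-\theta'\rangle|$. Then*
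$$
\mathbb E\,\Psi\Big(\sup_{\theta\in\mathcal C}\Big\{\sum_{t=1}^n(\varphi_t-\mathbb E_{t-1}\varphi_t)(\theta)-J(\theta)\Big\}\Big)\leq\mathbb E\,\Psi\Big(\sup_{\theta\in\mathcal C}\Big\{2\sum_{t=1}^n\varepsilon_tK_t\langle x_t,\theta-z\rangle-J(\theta)\Big\}\Big) \tag{7}
$$
*for $\Psi(r)=r$. If $\varphi_t(\theta)=c_t\langle x_t,\theta-z\rangle$ with $|c_t|\leq K_t$, then (7) holds for every convex nondecreasing $\Psi$.*

*Proof.* Replace the summands on the left by those on the right, in the order $t=n,\dots,1$. At stage $t$, the other summands depend only on the first $t-1$ observations and on $(x_i,y_i,\varepsilon_i)_{i>t}$. These variables are independent of $(x_t,y_t,\varepsilon_t)$, and we condition on them.

Let $h$ be the sum of the other summands minus $J$, and let $\Phi(\varphi)=\Psi(\sup(h+\varphi))$, which is convex in $\varphi$. If $\varphi_t'$ is a conditionally independent copy of $\varphi_t$, then
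$$
\mathbb E\Phi(\varphi_t-\mathbb E_{t-1}\varphi_t)\leq\mathbb E\Phi(\varphi_t-\varphi_t')=\mathbb E\Phi\big(\varepsilon_t(\varphi_t-\varphi_t')\big)\leq\mathbb E\Phi(2\varepsilon_t\varphi_t).
$$
Now also condition on $(x_t,y_t)$. When $\Psi(r)=r$, the last expectation is
$$
\tfrac12\sup_{\theta,\theta'}\big\{h(\theta)+h(\theta')+2\varphi_t(\theta)-2\varphi_t(\theta')\big\}\leq\tfrac12\sup_{\theta,\theta'}\big\{h(\theta)+h(\theta')+2K_t|\langle x_t,\theta-\theta'\rangle|\big\}.
$$
By symmetry the absolute value can be dropped, which leaves $\mathbb E\Phi(2\varepsilon_tK_t\langle x_t,\cdot-z\rangle)$.

In the linear case, the map $c\mapsto\mathbb E\Phi(2\varepsilon_tc\langle x_t,\cdot-z\rangle)$ is convex and even. Its value at $c_t$ is therefore at most its value at $K_t$. ∎

## 3 Localized complexity and excess risk

From now on, $z$ is a minimizer of $R$ over $\mathcal C$. Let $Q\geq0$ be any continuous function such that
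$$
\mathcal E(\theta)\geq Q(\theta-z)\ \text{ on }\mathcal C,\qquad Q(cu)\leq c^2Q(u)\ \text{ for }c\in[0,1].
$$
The choice $Q=0$ is always allowed. If $\ell''\geq\mu$, we may take $Q=\frac\mu2\|\cdot\|_\Sigma^2$. Weaker margin conditions correspond to higher powers of $\|\cdot\|_\Sigma$. The algorithm does not use $Q$. Define
$$
J_n(\theta)=\tfrac12Q(\theta-z)+\lambda_n\big(g(\theta)-g(z)\big),\qquad
\Gamma_n=\mathbb E\sup_{\theta\in\mathcal C}\Big\{\frac8n\sum_{t=1}^n\varepsilon_tM_t\langle x_t,\theta-z\rangle-J_n(\theta)\Big\}. \tag{8}
$$
This is a penalized local Rademacher complexity (Bartlett et al., 2005), written with an offset as in Liang et al. (2015). It involves only i.i.d. variables.

### 3.1 Risk analysis: regularized solution

We first record what (2) gives. Let $\hat Z_n=P_n-\nu_n$. This is the criterion in (1) minus its value at $z$.

**Proposition 1.** *The estimator (1) satisfies $\mathbb E\,\mathcal E(\hat\theta_n)\leq2\Gamma_n$, $\ \mathbb EP_n(\hat\theta_n)\leq\Gamma_n$ and $\mathbb E\hat Z_n(\hat\theta_n)\geq-\Gamma_n$.*

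### 3.2 Risk analysis: one-pass mirror descent

The same complexity controls the one-pass iterate.

**Theorem 2.** *For every $n\geq1$, the iterates (4) satisfy*
$$
\mathbb E\,\mathcal E(\theta_n)\leq4\Gamma_n+\frac{2kLD^2}n,\qquad\mathbb EP_n(\theta_n)\leq3\Gamma_n+\frac{2kLD^2}n.
$$
*Suppose further that $k=5$, $M$ is constant, and $Q=\frac\mu2\|\cdot\|_\Sigma^2$ with $\mu>0$. Then for any $\delta>0$, with probability at least $1-3e^{-\delta}$,*
$$
\mathcal E(\theta_n)\leq16\,\Gamma_n+C\Big(\frac{M^2}\mu+MD\Big)\frac{1+\delta}n,
$$
*where $C$ is a universal constant.*

Proposition 1 remains true with $G$ in place of $M$. Apart from numerical constants and a term of order $1/n$, the cost of a single pass is therefore to replace the envelope $G$ by $G+5LD$. When $g=0$ and $k=5$, the algorithm has nothing to tune.

The proof uses (A3) only through the inequality $R(z)\geq R(\theta)+\langle\nabla R(\theta),z-\theta\rangle$. So Theorem 2 also covers nonconvex risks that are star-convex about $z$.

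## 4 Training envelopes

Theorem 2 says that two estimators share a risk bound. We now compare the estimators themselves, by taking $u_t=\hat\theta_t$ in Theorem 1.

**Theorem 3.** *For every $n\geq1$,*
$$
\mathbb E\Big[\hat Z_n(\theta_n)-\min_{\mathcal C}\hat Z_n\Big]\leq\Big(\frac7k+\frac{10kLD}{G_0}\Big)\Gamma_n+\frac{4kLD^2}n. \tag{9}
$$
*If $R$ is $\mu$-strongly convex on $\mathcal C$ with respect to $\|\cdot\|_\Sigma$, the right side also bounds $\frac\mu4\mathbb E\|\theta_n-\hat\theta_n\|_\Sigma^2$, for any minimizer $\hat\theta_n$.*

The left side of (9) is the optimization error in problem (1), whose data the algorithm has discarded. The coefficient of $\Gamma_n$ is small when $1\ll k\ll G_0/(LD)$. We can make $D$ small with a pilot estimate, in the spirit of classical one-step estimation.

**Corollary 1.** *Let $\|\cdot\|$ be a norm with $|\langle x,u\rangle|\leq\|u\|$ for all $u$, and let $0<\omega\leq1/25$. Let $\tilde\theta\in\mathcal C$ be independent of the $n$ observations. Run (4) with $k=\omega^{-1/2}$ on the set $\{\theta\in\mathcal C:\|\theta-\tilde\theta\|\leq2\omega\}$.*

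*Let $\hat\theta_n$ and $\Gamma_n$ refer to the full set $\mathcal C$, with any $M\geq G+4L\sqrt\omega$. Let $\Omega$ be the event that $\|\tilde\theta-z\|\leq\omega$ and $\|\hat\theta_n-z\|\leq\omega$. Then*
$$
\mathbb E\Big[\Big(\hat Z_n(\theta_n)-\min_{\mathcal C}\hat Z_n\Big)1_\Omega\Big]\leq\sqrt\omega\,\Big[\Big(7+\frac{40L}{G_0}\Big)\Gamma_n+\frac{64L\omega}n\Big].
$$
*Under strong convexity as in Theorem 3, the right side also bounds $\frac\mu4\mathbb E[\|\theta_n-\hat\theta_n\|_\Sigma^21_\Omega]$.*

The pilot and the batch estimator need only be consistent in $\|\cdot\|$, at any rate. When the pilot comes from running (4) with $k=5$ on $m$ earlier observations, we call this the *two-stage procedure*. It makes one pass over $m+n$ observations.

## 5 Generalized linear models and model aggregation

Let $\ell(u,y)=A(u)-yu$. Suppose that $|\langle x,\theta\rangle|\leq b$ on $\mathcal C$ for some $b\geq1$, and that $0<\mu\leq A''\leq L$ on $[-b,b]$. We take
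$$
D=2b,\qquad G=1+|y|+\max_{[-b,b]}|A'|,\qquad G_0=1,\qquad M=G+10Lb,\qquad Q=\tfrac\mu2\|\cdot\|_\Sigma^2.
$$
Assume that $\mathbb E[\cosh(M/\sigma)\mid x]\leq2$ for a constant $\sigma$. This holds for Gaussian, Bernoulli and Poisson responses with bounded conditional mean and variance. The model may be misspecified. The symbol $\lesssim$ hides constants that depend only on $b,\mu,L,\sigma$, and on $\kappa,c_0$ below.

### 5.1 Risk analysis: fast rates

**Theorem 4.** *Run (4) with $k=5$.*

1. *(Any constraint set.) If $g\geq0$, then $\mathbb E\,\mathcal E(\theta_n)\lesssim d/n+g(z)/(\eta n)$.*

2. *(Model aggregation.) Let $\mathcal C$ be the simplex, let $g$ be the KL divergence from the uniform distribution, and suppose $\|x\|_\infty\leq1$. For every $\eta\geq1$,*
$$
\mathbb E\,\mathcal E(\theta_n)\lesssim\begin{cases}d/n,&d\leq\sqrt n,\\ \sqrt{\log(ed/\sqrt n)/n},&d>\sqrt n.\end{cases}
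$$

3. *(Sparsity.) Let $\mathcal C=\{\|\theta\|_1\leq b\}$ and $g=\|\cdot\|_1$. Suppose that $\|x\|_\infty\leq1$, that $\Sigma\succeq\kappa I$ with $\kappa>0$, and that $z$ has at most $s\geq1$ nonzero entries. Suppose $\Lambda=\log(2dn)\leq n$, and choose $\eta$ so that $\lambda_n=c_0\sqrt{\Lambda/n}$ with $c_0\geq16\sigma$. Then*
$$
\mathbb E\,\mathcal E(\theta_n)\lesssim s\Lambda/n,\qquad\mathbb E\|\theta_n-z\|_1\lesssim s\sqrt{\Lambda/n}.
$$

*The same bounds hold for $\hat\theta_n$.*

**Comparison with existing literature.** For squared loss, the rate in part 2 is the minimax rate of convex aggregation (Tsybakov, 2003), and batch empirical risk minimization attains it (Lecué, 2013). The guarantee for one-pass mirror averaging (Juditsky et al., 2005) is $\sqrt{(\log d)/n}$, which is suboptimal when $d\leq\sqrt n$. Part 2 covers both regimes with one step size. Rates like that in part 3 are known for multistage methods designed for sparsity (Agarwal et al., 2012; Juditsky et al., 2023). Here the rate follows from a single run.

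### 5.2 Equivalence with the regularized solution

**Theorem 5.** *In each case below, there are $m=o(n)$ and $\omega\to0$ for which the two-stage procedure has the stated property.*

1. *(Constrained maximum likelihood.) Fix the distribution and the set $\mathcal C$, and suppose $\Sigma\succ0$ and $g=0$. Then $\sqrt n(\theta_n-\hat\theta_n)\to0$ in probability.*

2. *(Lasso.) In the setting of part 3 of Theorem 4, let $d$, $s$ and the distribution vary with $n$, with the other constants fixed. If $s^2\Lambda/n\to0$, then*
$$
\|\theta_n-\hat\theta_n\|_\Sigma^2=o_P(s\Lambda/n),\qquad\hat Z_n(\theta_n)-\min_{\mathcal C}\hat Z_n=o_P(s\Lambda/n).
$$
*If also $\nabla R(z)=0$, as in a well-specified model, then $R(\theta_n)-R(\hat\theta_n)=o_P(s\Lambda/n)$.*

**Comparison with existing literature.** Part 1 transfers any limit law of $\sqrt n(\hat\theta_n-z)$, Gaussian or not, to the one-pass estimator. It needs no strict complementarity and no smooth active manifold, unlike the results of Duchi and Ruan (2021) and Davis et al. (2024), although those allow more general losses. We know of no earlier one-pass method, storing a bounded number of vectors, that is proved to reproduce the high-dimensional lasso as in part 2.

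## 6 Discussion

A one-pass algorithm can satisfy essentially the same basic inequality as the regularized estimator. This transfers localized risk bounds to it in every geometry. After a consistent pilot run, it also transfers the estimator itself.

The results have three limits. They concern the corrected iteration (4), and not plain stochastic mirror descent. They require bounded predictions and a smooth loss, which excludes the hinge and quantile losses. Finally, Theorem 3 measures the discrepancy against $\Gamma_n$, which can exceed the actual risk of $\hat\theta_n$ on a particular instance. We leave open whether smoothness can be removed and whether $\Gamma_n$ can be replaced by that risk.

## A Proofs for Section 3

Throughout the appendix, $\tau=kLD^2/n$ and $J_t^*(e)=\sup_{\theta\in\mathcal C}\{\langle e,\theta-z\rangle-J_t(\theta)\}$.

### A.1 Preliminaries

We use three facts. First, $J_t\leq P_t-\mathcal E/2\leq P_t$. So for any function $\nu$, with $Z=P_t-\nu$, we have pointwise on $\mathcal C$
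$$
\tfrac12\mathcal E\leq Z+\sup(\nu-J_t),\qquad P_t\leq2Z+\sup(2\nu-J_t). \tag{10}
$$

Second, for $a\in\{1,2\}$,
$$
\mathbb E\sup(a\nu_t-J_t)\leq\Gamma_t,\qquad\mathbb EJ_t^*(aS_t/t)\leq\Gamma_t. \tag{11}
$$
These follow from Lemma 1 with $K=4M/t$, applied to $\varphi_i=-\frac at(f_i-f_i(z))$ and to $\varphi_i=-\frac at\psi_i\langle x_i,\cdot-z\rangle$, respectively.

Third, let $t\leq n$, $c=t/n$ and $\theta^c=z+c(\theta-z)$. Since $\lambda_n=c\lambda_t$, convexity of $g$ and the condition on $Q$ give $J_n(\theta^c)\leq c^2J_t(\theta)$. Also $\langle S/n,\theta^c-z\rangle=c^2\langle S/t,\theta-z\rangle$ for every vector $S$. Hence
$$
t^2J_t^*(S/t)\leq n^2J_n^*(S/n),\qquad t^2\Gamma_t\leq n^2\Gamma_n. \tag{12}
$$
For the second inequality, take $S=8\sum_{i\leq t}\varepsilon_iM_ix_i$ and add the remaining $n-t$ centered terms by Jensen's inequality.

### A.2 Proof of Proposition 1

Apply (10) at $\hat\theta_n$ with $\nu=\nu_n$, and take expectations using (11). The first two claims follow from $\hat Z_n(\hat\theta_n)\leq0$. The third follows from $\mathcal E\geq0$. ∎

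### A.3 Proof of Theorem 2

Write $\mathcal E_i=\mathcal E(\theta_i)$ and $X_i=-\langle\xi_{i+1},\theta_i-z\rangle$, so that $\mathbb E_iX_i=0$. Apply Theorem 1 at time $t\leq n$ with every $u_i=z$, and combine it with (10):
$$
\tfrac12t^2\mathcal E_t\leq t^2J_t^*(S_t/t)+t^{1-k}\sum_{i<t}i^k(\mathcal E_i+X_i)+\tfrac12n^2\tau. \tag{13}
$$
Note that $t^{1-k}\sum_{i<t}i^{k-2}\leq1/(k-1)\leq1/4$.

**Bounds in expectation.** Let $U=\max_{t\leq n}t^2\,\mathbb E\mathcal E_t$. By (11)–(13),
$$
U/2\leq n^2\Gamma_n+U/4+n^2\tau/2.
$$
Thus $U\leq n^2(4\Gamma_n+2\tau)$, which proves the first claim. It also gives
$$
\sum_{t<n}\beta_t\,\mathbb E\mathcal E_t+\frac\tau2\leq\frac{4\Gamma_n}{k-1}+\tau. \tag{14}
$$
Theorem 1 now yields $\mathbb EZ_n(\theta_n)\leq\Gamma_n+\tau$. The second claim follows from (10) and (11).

**Bound in probability.** Put $B=M^2/\mu+MD$ and $r=\Gamma_n+1536B\delta/n$. We control the two noise terms in (13) separately.

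*The vector noise.* Let $\mathcal K=\{\theta\in\mathcal C:J_n(\theta)\leq r\}$. From (8), $J_n\geq-\Gamma_n$ on $\mathcal C$. For $\theta\in\mathcal K$,
$$
-r\leq J_n\big(\tfrac{\theta+z}2\big)\leq\tfrac12J_n(\theta)-\tfrac\mu{16}\|\theta-z\|_\Sigma^2,
$$
so $\|\theta-z\|_\Sigma^2\leq24r/\mu$. Define $H(S)=\sup_{\theta\in\mathcal K}\langle S,\theta-z\rangle$ and $Y=H(2M\sum_{i\leq n}\varepsilon_ix_i)$. By (8), $4\,\mathbb EY/n\leq\Gamma_n+r$, so $\mathbb EY\leq nr/2$.

We use the inequality of Bousquet (2002). Let $Y$ be a supremum of sums of $n$ i.i.d. centered variables, each bounded by $b_0$ and of variance at most $v_0$. Then for $u\geq0$,
$$
\log\mathbb Ee^{u(Y-\mathbb EY)}\leq(nv_0+2b_0\mathbb EY)\,(e^{ub_0}-1-ub_0)/b_0^2.
$$
Here $b_0=2MD$ and $v_0=96M^2r/\mu$, so the right side is at most $96Bnru^2$ when $ub_0\leq1$.

Take $u=1/(384B)$. The process $e^{uH(S_t)}$ is a submartingale. By Doob's inequality and the linear case of Lemma 1 on the set $\mathcal K$,
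$$
\mathbb P\Big(\max_{t\leq n}H(S_t)>nr\Big)\leq e^{-unr}\,\mathbb Ee^{uY}\leq e^{-unr/4}\leq e^{-\delta}.
$$

Suppose that $H(S_t)\leq nr$. For $\theta\in\mathcal K$, we have $\langle S_t/n,\theta-z\rangle-J_n(\theta)\leq2r$. For $\theta\notin\mathcal K$, convexity shows that $z+\frac r{J_n(\theta)}(\theta-z)\in\mathcal K$, and so $\langle S_t/n,\theta-z\rangle\leq J_n(\theta)$. By (12), with probability at least $1-e^{-\delta}$,
$$
t^2J_t^*(S_t/t)\leq2n^2r\quad\text{for all }t\leq n. \tag{15}
$$

*The scalar noise.* We have $|X_i|\leq2MD$ and $\mathbb E_iX_i^2\leq M^2\|\theta_i-z\|_\Sigma^2\leq2M^2\mathcal E_i/\mu$. Since $e^q\leq1+q+q^2$ for $|q|\leq1$,
$$
\mathbb E_i\exp\big(u(X_i-\mathcal E_i/2)\big)\leq1\quad\text{for }0\leq u\leq1/(4B).
$$
For $j\geq0$, let $n_j=2^{-j}n$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-\delta-j}$,
$$
\sum_{i<t}i^5(X_i-\mathcal E_i/2)\leq4Bn_j^5(\delta+j)\quad\text{for all }t\leq n_j.
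$$
Take a union bound over $j$, and for each $t$ use the $j$ with $n_j/2<t\leq n_j$. With probability at least $1-2e^{-\delta}$,
$$
t^{-4}\sum_{i<t}i^5(X_i-\mathcal E_i/2)\leq64Bn(1+\delta)\quad\text{for all }t\leq n. \tag{16}
$$

Finally, let $U'=\max_{t\leq n}t^2\mathcal E_t$. Substituting (15) and (16) into (13) gives
$$
U'/2\leq2n^2r+3U'/8+64Bn(1+\delta)+n^2\tau/2.
$$
Since $\tau\leq B/n$, the claim follows. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 3

Let $\rho=kLD/(G_0+kLD)$, so that $\rho\leq\min\{1,kLD/G_0\}$.

**Step 1:** *Comparing the tilted and empirical criteria.* Their difference is
$$
W_t:=\hat Z_t-Z_t=\frac1t\sum_{i\leq t}(\varphi_i-\mathbb E_{i-1}\varphi_i),\qquad\varphi_i(\theta)=f_i(\theta)-f_i(z)-\psi_i\langle x_i,\theta-z\rangle.
$$
By (A1), (A2) and (5), $\varphi_i$ is a Lipschitz function of $\langle x_i,\theta\rangle$ with constant $(k+1)LD\leq2\rho M_i$. Lemma 1 with $K=4M/t$ gives $\mathbb E\sup(\pm\frac2\rho W_t-J_t)\leq\Gamma_t$. As $J_t\leq P_t$, every random point $\theta\in\mathcal C$ satisfies
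$$
\pm\,\mathbb EW_t(\theta)\leq\tfrac\rho2\big(\Gamma_t+\mathbb EP_t(\theta)\big). \tag{17}
$$
Let $V_t=\mathbb E\min\hat Z_t$. By (17), Proposition 1 and Theorem 2,
$$
\mathbb EZ_t(\hat\theta_t)\leq V_t+\rho\Gamma_t,\qquad\mathbb E\hat Z_n(\theta_n)\leq\mathbb EZ_n(\theta_n)+\rho(2\Gamma_n+\tau). \tag{18}
$$

**Step 2:** *Comparing sample sizes.* We adapt the averaging argument of Mak et al. (1999). For each subset of $t$ of the $n$ observations, form the criterion $\hat Z_t$ from that subset. Its expected minimum is $V_t$. Evaluating each such criterion at $\hat\theta_n$ and averaging over subsets gives
$$
V_t\leq V_n+(\lambda_t-\lambda_n)\,\mathbb E\big[g(\hat\theta_n)-g(z)\big]\leq V_n+(n/t-1)\Gamma_n. \tag{19}
$$
The last step uses $\lambda_n(g-g(z))\leq P_n$ and Proposition 1.

**Step 3:** *Applying the basic inequality.* Let $\bar\beta=\sum_{t<n}\beta_t\leq1/(k+1)$. The weights satisfy
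$$
\sum_t\alpha_t=1-\bar\beta,\qquad\sum_t\alpha_t\frac nt=1,\qquad\sum_t\alpha_t\frac{n^2}{t^2}\leq\frac k{k-1}\leq\frac54.
$$
The two identities follow by telescoping, and the inequality from $a_t/t\leq\int_{t-1}^tkq^{k-2}\,dq$.

Take expectations in (6) with $u_t=\hat\theta_t$. By (12), (14), (18) and (19),
$$
\mathbb EZ_n(\theta_n)\leq(1-\bar\beta)V_n+\bar\beta\,\Gamma_n+\tfrac54\rho\Gamma_n+\frac{4\Gamma_n}{k-1}+\tau.
$$
Now use $V_n\geq-\Gamma_n$, the bound $\frac2{k+1}+\frac4{k-1}\leq\frac7k$, and (18):
$$
\mathbb E\hat Z_n(\theta_n)-V_n\leq(7/k+4\rho)\Gamma_n+2\tau. \tag{20}
$$
This implies (9).

**Step 4:** *Bounding the distance.* Let $\bar\theta=(\theta_n+\hat\theta_n)/2$. The function $Z_n$ is $\mu$-strongly convex, and $\hat Z_n(\bar\theta)\geq\hat Z_n(\hat\theta_n)$. Therefore
$$
\begin{aligned}
\tfrac\mu4\|\theta_n-\hat\theta_n\|_\Sigma^2&\leq Z_n(\theta_n)+Z_n(\hat\theta_n)-2Z_n(\bar\theta)\\
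&\leq\hat Z_n(\theta_n)-\hat Z_n(\hat\theta_n)-W_n(\theta_n)-W_n(\hat\theta_n)+2W_n(\bar\theta).
\end{aligned}
$$
By (17) and convexity of $P_n$, the last three terms have total expectation at most
$$
\rho\big(2\Gamma_n+\mathbb EP_n(\theta_n)+\mathbb EP_n(\hat\theta_n)\big)\leq6\rho\Gamma_n+2\tau.
$$
Adding (20) completes the proof. ∎

### B.2 Proof of Corollary 1

Condition on a pilot with $\|\tilde\theta-z\|\leq\omega$, and let $\mathcal C'$ be the restricted set. It contains $z$, and (A1) holds on it with $D=4\omega$, so $kLD=4L\sqrt\omega$. Its complexity is at most $\Gamma_n$, because the supremum in (8) is taken over a smaller set.

Apply Theorem 3 on $\mathcal C'$, choosing $\hat\theta_n$ as the empirical minimizer whenever $\hat\theta_n\in\mathcal C'$. This is the case on $\Omega$. The quantities bounded in Theorem 3 are nonnegative, so we may insert $1_\Omega$. ∎

## C Proofs for Section 5

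### C.1 Proof of Theorem 4

By Proposition 1 and Theorem 2, the risk bounds follow from bounds on $\Gamma_n$. Write $\zeta=\frac8n\sum_t\varepsilon_tM_tx_t$ and $p=\theta-z$.

The tail assumption gives $\mathbb E[M^2\mid x]\leq2\sigma^2$. Also, $\cosh(cq)-1\leq c^2(\cosh q-1)$ for $|c|\leq1$. Hence, for any function $h$ with $|h|\leq1/\sigma$,
$$
\mathbb E\exp\big(\varepsilon Mh(x)\big)\leq\exp\big(\sigma^2\,\mathbb Eh(x)^2\big). \tag{21}
$$

**Part 1.** The penalty contributes at most $\lambda_ng(z)$ to $\Gamma_n$. Since $\zeta$ lies in the range of $\Sigma$ almost surely,
$$
\mathbb E\sup_{p\in\mathbb R^d}\Big\{\langle\zeta,p\rangle-\frac\mu4\|p\|_\Sigma^2\Big\}=\frac{\mathbb E\,\zeta^{\mathsf T}\Sigma^+\zeta}\mu\leq\frac{128\sigma^2d}{\mu n}.
$$

**Part 2.** Here $0\leq g\leq\log d$, so part 1 covers $d\leq\sqrt n$. Suppose $d>\sqrt n$ and put $l=\log(ed/\sqrt n)\geq1$. We may assume $l\leq n$, since $\mathcal E\leq D\,\mathbb EG\lesssim1$.

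We use Maurey's sampling argument. Let $N=\lceil\sqrt{n/l}\rceil\leq d$, and let $\mathcal N$ be the set of averages of $N$ vertices of the simplex. Then $\log|\mathcal N|\leq N\log(2ed/N)\leq3Nl$.

An average of $N$ vertices drawn independently from $\theta$ has mean $\theta$, and variance at most $1/N$ in $\|\cdot\|_\Sigma$. So the supremum of $\langle\zeta,p\rangle-\frac\mu4\|p\|_\Sigma^2$ over the simplex exceeds its maximum over $\mathcal N$ by at most $\mu/(4N)$.

Let $u=\min\{1/(16\sigma),\ \mu/(256\sigma^2)\}$. For each $\theta\in\mathcal N$, (21) gives
$$
\mathbb E\exp\big(un(\langle\zeta,p\rangle-\tfrac\mu4\|p\|_\Sigma^2)\big)\leq1.
$$
The expected maximum over $\mathcal N$ is therefore at most $\log|\mathcal N|/(un)$. Since $\log d\leq l+\frac12\log n$,
$$
\Gamma_n\leq\frac\mu{4N}+\frac{3Nl}{un}+\frac{\log d}n\lesssim\sqrt{l/n}.
$$

**Part 3.** Sparsity of $z$ gives $\|\theta\|_1-\|z\|_1\geq\|p\|_1-2\sqrt{s/\kappa}\,\|p\|_\Sigma$. Completing the square,
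$$
P_n(\theta)\geq J_n(\theta)\geq\lambda_n\|p\|_1-\frac{4s\lambda_n^2}{\mu\kappa}. \tag{22}
$$
Thus $\Gamma_n\leq4s\lambda_n^2/(\mu\kappa)+2b\,\mathbb E(\|\zeta\|_\infty-\lambda_n)_+$.

Let $u=\sqrt{n\Lambda}/(8\sigma)$. Then $u\lambda_n\geq2\Lambda$, and (21) gives $\mathbb Ee^{\pm u\zeta_j}\leq e^\Lambda$ for each coordinate $j$. Using $q_+\leq e^{uq}/u$,
$$
\mathbb E(\|\zeta\|_\infty-\lambda_n)_+\leq\frac{2de^{-\Lambda}}u=\frac1{un}.
$$
Hence $\Gamma_n\lesssim s\Lambda/n$. The $\ell_1$ bounds follow from (22) and the bounds on $\mathbb EP_n$ in Proposition 1 and Theorem 2. ∎

### C.2 Proof of Theorem 5

By Corollary 1 and Markov's inequality, the distance and criterion bounds follow once we choose $m=o(n)$ and $\omega\to0$ with $\mathbb P(\Omega)\to1$.

**Part 1.** Use the norm $\|u\|=\|u\|_2\operatorname{ess\,sup}\|x\|_2$, and take $m=\lceil\sqrt n\rceil$ and $\omega=n^{-1/5}$. By Theorem 4 and strong convexity, $\|\tilde\theta-z\|=O_P(n^{-1/4})$ and $\|\hat\theta_n-z\|=O_P(n^{-1/2})$. So $\mathbb P(\Omega)\to1$. Since $\Gamma_n=O(1/n)$, the claim follows.

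**Part 2.** Use the $\ell_1$ norm. Let $q_n=s\sqrt{\Lambda/n}\to0$, and take $m=\lceil q_nn\rceil$ and $\omega=q_n^{1/3}$. For large $n$ we have $\Lambda\leq m\leq n$. Tune the pilot as in part 3 of Theorem 4 with sample size $m$. Then
$$
\mathbb E\|\tilde\theta-z\|_1\lesssim q_n^{1/2},\qquad\mathbb E\|\hat\theta_n-z\|_1\lesssim q_n,
$$
so $\mathbb P(\Omega)\to1$. Since $\Gamma_n\lesssim s\Lambda/n$, the first two claims follow.

If $\nabla R(z)=0$, then (A2) and the Cauchy–Schwarz inequality give
$$
|R(\theta_n)-R(\hat\theta_n)|\leq L\|\hat\theta_n-z\|_\Sigma\|\theta_n-\hat\theta_n\|_\Sigma+\tfrac L2\|\theta_n-\hat\theta_n\|_\Sigma^2.
$$
As $\|\hat\theta_n-z\|_\Sigma^2=O_P(s\Lambda/n)$, the right side is $o_P(s\Lambda/n)$. ∎
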